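\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage[margin=1.25in]{geometry}

\newcommand{\e}{\mathbb{E}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\kl}{\mathrm{KL}}
\newcommand{\law}{\mathrm{law}}
\newcommand{\wt}{\widetilde}
\newcommand{\cg}{\mathcal{G}}
\newcommand{\co}{\mathcal{O}}
\newcommand{\fp}{\mathbb{F}_P}
\renewcommand{\ge}{\geqslant}
\renewcommand{\le}{\leqslant}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{model}{Model}
\theoremstyle{definition}
\newtheorem{define}{Definition}[section]

\title{Nearly best prediction at linear cost in two-factor crossed
random effects models with log-concave likelihoods}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The best predictor of a missing entry in a crossed random effects model is
its conditional mean given all of the data. In general this requires an
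integral over every row and column effect. We show that with two factors, a
bounded number of nearby observations predict almost as well, whatever the
pattern of observed cells. The effects are independent, with arbitrary row
and column distributions having four moments. The likelihood is log-concave
in their sum, with bounded curvature and an increasing Lipschitz mean, as in
Gaussian, logistic and probit models. The loss is averaged over target cells,
with rows and columns weighted by their counts.

When cells are missing completely at random from an arbitrary set, a two pass
algorithm that is given neither the distributions nor the link comes within
any fixed $\varepsilon$ of the best mean squared error in large samples. Its
time is linear in the number of observations and its space is linear in the
number of levels. Its tuning constants and its very large cost constants
depend on $\varepsilon$ and the model. The locality result fails for three
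factors, even with Gaussian errors. It also fails for two factors without
log-concavity.
\end{abstract}

\section{Introduction}

Ratings, clicks and purchases are naturally indexed by two factors, such as
customers and products. Typically $N$ cells are observed among $R$ rows and
$C$ columns, in a pattern that nobody designed. \cite{GO16} asked how much
statistical analysis of such data can be done in $O(N)$ time and $O(R+C)$
space, without assuming that the random effects are Gaussian. They estimated
variance components within that budget. For prediction they took the best
linear predictor as their benchmark. Finding it too expensive, they used a
combination of the row total, the column total and the grand total.

Two things are given up in that approach. One is the information in other
rows and columns. The other is nonlinearity. When the effects are not
Gaussian, or the response is discrete, the benchmark should be the \emph{best
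predictor}, the conditional mean given all of the data
\citep[Chapter 7]{SCM92}. It is a ratio of $(R+C)$-dimensional integrals, and
the posterior distribution can be discrete or have many modes. Two point
effects with Gaussian errors already give an Ising model with fields of both
signs, on an arbitrary bipartite graph and at an arbitrary temperature.

We show that the accuracy of the best predictor can nevertheless be approached
within the budget of \cite{GO16}. We work with the following generalized
linear mixed model. Any intercept is absorbed into the row effects.

\begin{model}\label{mod:main}
The effects $a_i\sim F_A$ and $b_j\sim F_B$ are all independent, have finite
fourth moments, and take values in closed intervals $I_A$ and $I_B$, possibly
unbounded. Given the effects, the real responses $Y_{ij}$ are independent with
densities $f(y\mid a_i+b_j)$ relative to a common $\sigma$-finite measure,
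and $\e(Y_{ij}^2)<\infty$. For $\eta$ in an open interval
$I\supseteq I_A+I_B$, the function $\ell(y,\eta)=-\log f(y\mid\eta)$ is finite
and twice continuously differentiable in $\eta$, with
\begin{equation}\label{eq:curv}
0\le \ell''(y,\eta)\le L,
\end{equation}
and the mean $h(\eta)$ of $f(\cdot\mid\eta)$ is strictly increasing and
Lipschitz.
\end{model}

The model includes $Y_{ij}=a_i+b_j+e_{ij}$ with Gaussian or logistic errors,
binary and ordinal responses with logit or probit link, and Poisson responses
with bounded effects. The shapes of $F_A$ and $F_B$ are unrestricted. The
observation pattern is assumed to be noninformative.

Our first task is to find which observations matter. We attach to each cell a
neighborhood of depth $r$ whose size is bounded in terms of $r$ alone.
Theorem~\ref{thm:local} shows that discarding all other data causes an average
loss that tends to zero as $r\to\infty$, \emph{uniformly over all observation
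patterns of all sizes}. Here rows and columns are weighted by their counts.
The result covers the whole predictive distribution as well as its mean. If an
effect can be estimated at the usual square root rate from its own row or
column, then the unweighted average loss over the $R+C$ levels is
$O(r^{-3/16})$. No balance, connectivity, bound on the counts, or weakness of
the signal is needed.

Our second task is to predict without knowing $F_A$, $F_B$ or $f$.
Theorem~\ref{thm:table} does this by a table of sample means, for cells
missing completely at random from an arbitrary set. It comes within any fixed
$\varepsilon$ of the best predictor in large samples, using $O(N)$ time and
$O(R+C)$ space. The constants depend on $\varepsilon$ and the model, and they
are far too large for direct use.

Both results rely on there being two factors. Theorem~\ref{thm:three} gives a
three-factor model with Gaussian errors in which no fixed depth suffices.

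The paper is arranged as follows. Section~\ref{sec:notation} sets up notation.
Section~\ref{sec:local} presents the locality theorem and the idea of its
proof. Section~\ref{sec:table} gives the algorithm for unknown distributions,
and Section~\ref{sec:three} treats three factors. Section~\ref{sec:conc}
concludes, and Section~\ref{sec:app} is an appendix with all of the proofs.
We finish this introduction with related work.

The scalable methods of \cite{PRZ20}, \cite{GHO22} and \cite{PPZ24} concern
linear predictors or Gaussian effects, and their linear cost guarantees use
balanced or random patterns. \cite{BMW18} and \cite{CHS25} give empirical
Bayes methods for unbalanced two-way layouts that compete with the best member
of a family of linear shrinkage rules. Our benchmark is the best of all
predictors.

The closest result that we know is due to \cite{EM21}. They observe noisy
functions of pairs of discrete labels along the edges of a graph, along with a
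small fraction of the labels themselves. They prove that local posteriors
approximate the full posterior on graphs with amenable limits, such as grids.
They also show that this can fail on random regular graphs. \cite{YP22} prove
that local inference is optimal in the symmetric two-community block model
with side information, as \cite{KMS16} had conjectured. These results use
either small boundaries or a tree structure. We use an ordering property of
the likelihood, which lets the graph be arbitrary.

Several of our tools are classical. After the column effects change sign, the
posterior is totally positive in the sense of \cite{KR80}. We represent it by
the triangular map of \cite{R52} and \cite{K57}, whose connection with entropy
was used by \cite{T96}. Taking all variables at a common quantile is the
standard way to round in submodular minimization \citep{L83,B19}. Comparing
two minimizers through their maximum and minimum goes back at least to
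\cite{T78}. That ferromagnetic ordering excludes competing states is the theme
of \cite{KRZ10} and \cite{C15}. Regressing held out responses on the remaining
ones is an empirical Bayes idea of \cite{J57}.

\section{Notation and assumptions}\label{sec:notation}

A \emph{level} is a row or a column. We use $i$ for rows, $j$ for columns, and
$v,w$ for levels of either kind. Level $v$ appears in $N_v$ observations, so
$\sum_vN_v=2N$. Sums over levels run over the $R+C$ levels with $N_v>0$. Each
cell is observed at most once.

The data are a log file of triples $(i,j,Y_{ij})$. A \emph{pattern} is the list
of observed cells in file order. It is nonrandom except where we say
otherwise. We write $Y$ for all observed responses and $Y_B$ for those in a set
$B$ of cells. We write $\|\cdot\|_p$ for the $L^p$ norm and $\kl$ for
Kullback--Leibler divergence. The letter $K$ denotes constants that depend
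only on the model and may change from line to line.

\begin{define}\label{def:nbhd}
Fix an integer $r\ge2$. Let $B_1(v)$ be the first $\min(N_v,2^r)$ observed
cells that involve level $v$, and let
\[
B_{k+1}(v)=B_1(v)\cup\bigcup_{w:\,vw\in B_1(v)}B_k(w).
\]
The \emph{neighborhood} of cell $ij$ is $B_{ij}=B_r(i)\cup B_r(j)$.
\end{define}

By induction $B_k(v)\subseteq B_{k+1}(v)$. Also $|B_{ij}|\le m=2^{r^2+2}$,
however large the rows and columns are.

We will need to know how well an effect is determined by its own row or
column. Let $\hat a_n$ be the conditional mean of a row effect $a$ given $n$
responses in that row, define $\hat b_n$ likewise, and put
\[
s(n)=\sup_{n'\ge n}\max\bigl(\|a-\hat a_{n'}\|_4,\ \|b-\hat b_{n'}\|_4,\
1/\sqrt{n'}\bigr).
\]
We call the model \emph{regular} if $s(n)=O(n^{-1/2})$.

\begin{lemma}\label{lem:s}
Under Model~\ref{mod:main}, $s(n)\to0$. The model is regular in each of these
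cases:
\begin{enumerate}
\item[(i)] $Y_{ij}=a_i+b_j+e_{ij}$ with IID errors;
\item[(ii)] $I_A$ and $I_B$ are bounded, and on $I_A+I_B$ the slope of $h$ is
bounded away from zero and the fourth moment of $f(\cdot\mid\eta)$ is bounded;
\item[(iii)] the response is binary with logit link and
$\e(e^{2|a|})+\e(e^{2|b|})<\infty$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Section~\ref{sec:prelim}.
\end{proof}

\section{Local predictors}\label{sec:local}

Let $Y^*_{ij}$ be a new response in cell $ij$. Its row and column may be old
or new. The best predictor and the local predictor are
\[
\hat Y_{ij}=\e(Y^*_{ij}\mid Y)\quad\text{and}\quad
\hat Y^r_{ij}=\e(Y^*_{ij}\mid Y_{B_{ij}}).
\]
We measure the loss from using only the neighborhood by
\begin{align*}
\Delta_{ij}&=\e(Y^*_{ij}-\hat Y^r_{ij})^2-\e(Y^*_{ij}-\hat Y_{ij})^2
=\e(\hat Y_{ij}-\hat Y^r_{ij})^2,\quad\text{and}\\
\Lambda_{ij}&=\e\,\kl\bigl(\law(Y^*_{ij}\mid Y)\,\big\|\,
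\law(Y^*_{ij}\mid Y_{B_{ij}})\bigr).
\end{align*}

\begin{thm}\label{thm:local}
Under Model~\ref{mod:main} there is a sequence $\delta_r\to0$, depending only
on the model, with the following property. For every pattern and every
$r\ge2$ there are numbers $g_v\ge0$, equal to zero when $N_v=0$, such that
\begin{equation}\label{eq:cell}
\max(\Delta_{ij},\Lambda_{ij})\le g_i+g_j\quad\text{for every cell $ij$},
\end{equation}
and
\begin{equation}\label{eq:weighted}
\frac1N\sum_vN_v\,g_v\le\delta_r.
\end{equation}
The effects satisfy
$\e\bigl(\e(a_i\mid Y)-\e(a_i\mid Y_{B_r(i)})\bigr)^2\le g_i$, and likewise for
$b_j$. If the model is regular, then in addition
\begin{equation}\label{eq:unweighted}
\frac1{R+C}\sum_vg_v\le Kr^{-3/16}.
\end{equation}
\end{thm}
\begin{proof}
See Sections~\ref{sec:maps} through~\ref{sec:prooflocal}.
\end{proof}

Suppose that a target cell falls in row $i$ with probability $N_i/N$ and in
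column $j$ with probability $N_j/N$, with any dependence between the two. By
\eqref{eq:weighted}, its expected loss is at most $\delta_r$. The
bound~\eqref{eq:unweighted} gives all levels equal weight. It is informative
when many levels are small even though nearly all of the observations belong
to large ones.

Here is the idea of the proof. We write a posterior draw as an increasing
triangular function of independent uniform variables. That function minimizes
a functional $J$, which is an expected negative log likelihood plus an entropy
term. We replace each coordinate of the function by its conditional quantile
given the nearby data, using \emph{one} random quantile for all levels. This
does not increase the entropy term. It would not increase the likelihood term
either if adjacent levels saw the same data, and a martingale argument finds a
depth at which the difference hardly matters. So a local function nearly
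minimizes $J$.

It remains to show that a near minimizer is close to the minimizer. Because
$J$ is submodular, the coordinatewise maximum of the two also nearly minimizes
$J$. Averaged over the data, any near minimizer has approximately the prior
distribution in most coordinates. Two variables and their maximum can have
nearly the same distribution only if the two are nearly equal.

\subsubsection*{Special case: no short cycles}

Suppose that all $N_v\le2^r$ and that the bipartite graph of observed cells has
no cycle of length $2r$ or less. Then $B_r(i)$ is a tree, and
$\e(a_i\mid Y_{B_r(i)})$ is the output of $r$ rounds of belief propagation
started from the priors. By Theorem~\ref{thm:local}, that algorithm is nearly
optimal on average for every such pattern once $r$ is large, however strong
the signal.

\subsubsection*{Special case: two point effects}

The gain over linear rules can be large. Let $a_i=\pm1$ and $b_j=\pm2$ with
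equal probabilities, and let the errors be $\mathcal N(0,\sigma^2)$. Rounding
one response to the nearest of $\pm1,\pm3$ estimates $a_i$ with mean squared
error at most $8e^{-1/(2\sigma^2)}$. Every linear estimate has mean squared
error at least $(1+N_i/\sigma^2)^{-1}$, even if the $b_j$ are known.

\section{Prediction with unknown distributions}\label{sec:table}

The local predictor depends only on the shape of a neighborhood and the
responses in it. After the responses are rounded, it is a finite table. We
estimate that table by treating each observed cell in turn as missing.

\subsection{Algorithm summary}

Choose integers $r\ge2$ and $q\ge1$. Let $[y]$ be $y$ clipped to $[-q,q]$ and
rounded down to a multiple of $2^{-q}$. Let $\co$ be the set of observed cells.
For a cell $c\notin\co$, list the cells of its neighborhood in the order that
the recursion in Definition~\ref{def:nbhd} finds them, along with their rounded
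responses. Renumber the rows and the columns in order of appearance, starting
with those of $c$. The result is the \emph{signature} $\tau(c;\co)$. The number
$M$ of possible signatures depends only on $r$ and $q$.

The first pass over the data stores the first $2^r+1$ observations at each
level. The second pass finds $\tau(c';\co\setminus c')$ for each $c'\in\co$
from those stored lists, and accumulates the count and the total of $[Y_{c'}]$
for each signature. The prediction for a missing cell $c$ is
\[
\hat Y^{\mathrm{tab}}_c=\text{average of }
\bigl\{[Y_{c'}]:c'\in\co,\ \tau(c';\co\setminus c')=\tau(c;\co)\bigr\},
\]
or zero if there is no such $c'$. We count a dictionary lookup as one
operation. For fixed $r$ and $q$, the two passes take $O(N)$ time and $O(R+C)$
space, and each prediction then takes $O(1)$ time.

\subsection{Accuracy}

Let $\Omega$ be any finite ordered set of cells. Each is observed with
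probability $p\in(0,1)$, independently of the others and of the effects and
responses. The set $\Omega$ could be a complete table with $p$ tiny. It could
also be an arbitrary data set from which a random test set is held out. The
risk of a predictor $\psi$ is
\[
\mathcal R(\psi)=\frac1{|\Omega|}\,
\e\sum_{c\in\Omega\setminus\co}(Y_c-\psi_c)^2.
\]
This is $1-p$ times the mean squared error per missing cell. It is minimized
by the best predictor $\hat Y$, which uses the true $F_A$, $F_B$ and $f$.

\begin{thm}\label{thm:table}
Assume Model~\ref{mod:main} and let $\varepsilon>0$. There are thresholds
$r_0$, $q_0(r)$ and $N_0(r,q)$, depending on $\varepsilon$ and the model but
not on $\Omega$ or $p$, such that
\[
\mathcal R(\hat Y^{\mathrm{tab}})\le\mathcal R(\hat Y)+\varepsilon
\]
whenever $r\ge r_0$, $q\ge q_0(r)$ and $p|\Omega|\ge N_0(r,q)$.
\end{thm}
\begin{proof}
See Section~\ref{sec:prooftable}.
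\end{proof}

The only condition on the design is that the expected sample size be large.
The distributions need not be identifiable, and a single row may contain most
of the data.

\section{Three factors}\label{sec:three}

With two factors, one change of sign makes all posterior interactions
attractive. With three factors no choice of signs does that, and the conclusion
can fail. Say that an observation is \emph{within distance $r$} of row $i$ if
it ends a chain of at most $r$ observations that starts in row $i$, with
consecutive ones sharing a level. Let $Y_{i,r}$ denote all such responses.

\begin{thm}\label{thm:three}
There are finitely supported distributions $F_A,F_B,F_C$ and constants
$\sigma,\kappa>0$ such that the model
\[
Y_{ijk}=a_i+b_j+c_k+e_{ijk},\qquad e_{ijk}\sim\mathcal N(0,\sigma^2),
\]
with all terms independent, has the following property. For every $r$ there
are arbitrarily large patterns with
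\[
\frac1N\sum_i\e\bigl(\e(a_i\mid Y)-\e(a_i\mid Y_{i,r})\bigr)^2\ge\kappa.
\]
\end{thm}
\begin{proof}
See Section~\ref{sec:proofthree}.
\end{proof}

The summand is also the loss in predicting a response in row $i$ at new levels
of the other factors. There are at most $3N$ levels, so the analogues of both
\eqref{eq:weighted} and~\eqref{eq:unweighted} fail.

In our example each level of the third factor appears once, and each pair $ij$
appears at most once. We may therefore read it as a two-factor model with IID
errors $c_k+e_{ijk}$. That model meets every condition of Model~\ref{mod:main}
except $\ell''\ge0$, so log-concavity cannot be dropped from
Theorem~\ref{thm:local}.

\section{Conclusion}\label{sec:conc}

\cite{GO16} based their predictor on the idea that the most useful
observations are those closest to the target cell. Under
Model~\ref{mod:main} that idea, carried to a bounded depth, is nearly optimal
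on average among all predictors and for all patterns. With data missing
completely at random it gives nearly best prediction at linear cost, without a
parametric model.

The results have several limitations. The guarantee is an average over levels,
and we do not prove it for each level separately. It bounds the absolute loss,
so it says most when many rows or columns are small. We do not claim that the
exponent $3/16$ is sharp. Our table has a number of entries that is
exponential in the size of a neighborhood, and in practice one would replace
it by a smoother regression on neighborhoods. Finally,
Theorem~\ref{thm:three} rules out local methods only. It is not a lower bound
for all fast algorithms.

\section{Appendix}\label{sec:app}

\subsection{Preliminaries}\label{sec:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:s}]
It suffices to consider rows. Given $a$, the responses in a row are IID with
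mean $\bar h(a)=\int h(a+b)\,dF_B(b)$, which is strictly increasing. By the law
of large numbers, $a$ is a function of an infinite row. Martingale convergence
gives $\hat a_n\to a$ in $L^4$.

Conditional expectation contracts $L^4$, so $\|a-\hat a_n\|_4$ is at most twice
the $L^4$ error of any other estimate. In case (i) use the centered row mean,
noting that log-concave errors have all moments. In case (ii) project the row
mean onto $\bar h(I_A)$ and apply the Lipschitz function $\bar h^{-1}$.

In case (iii), each of $h$, $1-h$ and $h'=h(1-h)$ changes by a factor of at most
$e^{|b|}$ when its argument is shifted by $b$. Hence $\mathrm{logit}\,\bar h$
has slope bounded away from zero, and
$1/\bar h(a)+1/(1-\bar h(a))\le Ke^{|a|}$. A binomial variable $W$ with mean
$\lambda$ satisfies
\[
\e\log^4\bigl((W+1/2)/\lambda\bigr)\le K\lambda^{-2}.
\]
For $\lambda\ge1$, use $|\log x|\le2|x-1|$ when $W\ge\lambda/2$. The other event
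has probability at most $e^{-\lambda/8}$, and there the logarithm is at most
$\log(2\lambda)$ in size. For $\lambda<1$, bound it by $\log(1/\lambda)+1+W$.
Apply this to the numbers of successes and failures in the row. Given $a$, the
empirical logit then estimates $\mathrm{logit}\,\bar h(a)$ with mean fourth
power error at most $Ke^{2|a|}/n^2$. Now invert and average over $a$.
\end{proof}

We record two consequences of~\eqref{eq:curv}. For small $|\delta|$, Taylor's
theorem and $\int f(y\mid\eta+\delta)=1$ give
$\e(e^{-\delta\ell'(Y_{ij},\eta)}\mid a_i+b_j=\eta)\le e^{L\delta^2/2}$. So the
score has mean zero and variance at most $L$. It follows first that
\begin{equation}\label{eq:klquad}
\kl\bigl(f(\cdot\mid\eta)\,\|\,f(\cdot\mid\eta')\bigr)\le L(\eta-\eta')^2/2.
\end{equation}
Second, fix $\eta_0\in I$ and put
$\ell_{ij}(\eta)=\ell(Y_{ij},\eta)-\ell(Y_{ij},\eta_0)$. Since $\ell'$ is
Lipschitz in $\eta$, we have $\ell_{ij}'(\eta_0)\in L^2$. Therefore
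$\ell_{ij}(\zeta)$ is integrable for every $I$-valued $\zeta\in L^2$.

We also use the rearrangement inequality \citep{CSS76}. Let $\alpha$ and
$\beta$ be integrable with quantile functions $Q_\alpha$ and $Q_\beta$, and let
$S$ be uniform on $(0,1)$. For every lower semicontinuous convex
$\phi:\mathbb R\to(-\infty,\infty]$,
\begin{equation}\label{eq:rearr}
\e\,\phi\bigl(Q_\alpha(S)-Q_\beta(S)\bigr)\le\e\,\phi(\alpha-\beta).
\end{equation}
We call $Q_\alpha(S)$ the $S$-quantile of $\alpha$.

\subsection{Triangular maps}\label{sec:maps}

Put $x_v=a_v$ for rows and $x_v=-b_v$ for columns. The cell $vw$, with $v$ the
row, then has linear predictor $x_v-x_w$. Let
$\mu_4=\max(\e(a^4),\e(b^4))$. We may suppose that $x_v=Q_v(t_v)$, where $Q_v$
is the quantile function of $x_v$ and the $t_v$ are IID uniform on $(0,1)$.

Fix an integer $D$ with $1\le D\le2^r$. An observed level is \emph{light} if
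$N_v\le D$ and \emph{heavy} otherwise. Number the light levels $1,\dots,n$. Let
$\omega$ consist of $Y$ and the effects of the heavy levels. Given $\omega$, the
vector $t=(t_1,\dots,t_n)$ has the positive density
\[
\pi_\omega(t)=\frac{e^{-H(t)}}{z(\omega)},\qquad
H(t)=\sum_{vw}\ell_{vw}(x_v-x_w).
\]
The sum is over observed cells with at least one light level, with
$x_v=Q_v(t_v)$ at the light levels.

Let $U=(U_1,\dots,U_n)$ and $S$ be independent uniform variables, independent
of $\omega$. A \emph{triangular map} $T$ is a collection of measurable
functions $T_v(\omega,S,u_1,\dots,u_v)\in(0,1)$, with $T_v$ nondecreasing in
$u_v$ and $Q_v(T_v)\in L^2$. Maps are evaluated at $u=U$ unless an argument is
shown. Write $\partial T_v$ for the derivative in $u_v$, which exists almost
everywhere and has mean at most $1$. Define
\[
J(T)=\e\bigl(H(T)+\log z(\omega)\bigr)+\sum_{v=1}^n\e(-\log\partial T_v).
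\]
The terms of the last sum lie in $[0,\infty]$ because $-\log x\ge1-x$.

Let $T^*$ be the Knothe--Rosenblatt map of $\pi_\omega$. That is, $T_v^*$ is
the $u_v$-quantile of $t_v$ under $\pi_\omega$, given $t_w=T_w^*$ for $w<v$. It
does not depend on $S$, and $(T^*,\omega)$ has the same law as $(t,\omega)$.

\begin{lemma}\label{lem:J}
The variable $\log z(\omega)$ is integrable and $J(T^*)=0$. For triangular maps
$T$ and $T'$,
\begin{align}
\sum_{v=1}^n\kl\bigl(\law(T_v)\,\|\,\mathrm{Unif}\bigr)&\le J(T),
\quad\text{and}\label{eq:Jlower}\\
J(T\vee T')+J(T\wedge T')&\le J(T)+J(T'),\label{eq:Jsub}
\end{align}
where $\vee$ and $\wedge$ are the coordinatewise maximum and minimum.
\end{lemma}

\begin{proof}
The derivative of a quantile function is the reciprocal of the density at that
quantile. So $\pi_\omega(T^*)\prod_v\partial T^*_v=1$ almost surely. With
Jensen's inequality this gives
\[
\sum_v(1-\partial T^*_v)\le-\sum_v\log\partial T^*_v=-H(T^*)-\log z(\omega)
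\le-H(T^*)+\int H(t)\,dt.
\]
Both ends are integrable, which proves the first two claims.

For nondecreasing $\tau:(0,1)\to(0,1)$ and Borel $G\ge0$, we have
$\int G(\tau(u))\tau'(u)\,du\le\int G$. Apply this to $u_n,\dots,u_1$ in turn.
For any bounded Borel function $\psi$ on $(0,1)^n$ we get
\[
\e\Bigl(e^{\psi(T)}\pi_\omega(T)\prod_v\partial T_v\Bigr)
\le\e\int e^{\psi(t)}\pi_\omega(t)\,dt=\int e^{\psi(t)}\,dt.
\]
The equality holds because the posterior averages to the prior. By Jensen's
inequality, $\e\,\psi(T)-\log\int e^\psi\le J(T)$. Take
$\psi(t)=\sum_v\psi_v(t_v)$ and maximize over each $\psi_v$. The variational
formula for $\kl$ yields~\eqref{eq:Jlower}.

The maps $T\vee T'$ and $T\wedge T'$ are triangular. Two monotone functions
have equal derivatives almost everywhere on the set where they agree. So the
derivatives of $T_v\vee T_v'$ and $T_v\wedge T'_v$ are almost surely those of
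$T_v$ and $T'_v$ in some order. The entropy terms on the two sides
of~\eqref{eq:Jsub} are therefore equal. For convex $\phi$,
\[
\phi(\alpha\vee\alpha'-\beta\vee\beta')+
\phi(\alpha\wedge\alpha'-\beta\wedge\beta')
\le\phi(\alpha-\beta)+\phi(\alpha'-\beta'),
\]
because the arguments on the left lie between those on the right and have the
same sum. Each $Q_v$ is nondecreasing, so this applies to every term of $H$.
\end{proof}

\subsection{A local approximation to a posterior draw}

Let $X_v=Q_v(T^*_v)$ for light $v$ and $X_v=x_v$ for heavy $v$. Then
$(X,\omega)$ has the same law as $(x,\omega)$. Put $s_v=s(\min(N_v,D))$.

\begin{lemma}\label{lem:couple}
There are variables $X'_v$, each a function of $(Y_{B_r(v)},U,S)$ with values in
$I_A$ for rows and $-I_B$ for columns, such that $\gamma_v=\e(X_v-X'_v)^2$
satisfies $\gamma_v\le4s_v^2$ and
\begin{equation}\label{eq:couple}
\sum_{v\ \mathrm{light}}\gamma_v^2\le64\mu_4L\Bigl(
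14r^{-3/8}\sum_{vw\ \mathrm{both\ light}}s_vs_w
+2s(D)\sum_{v\ \mathrm{light}}N_vs_v\Bigr).
\end{equation}
The sum over $vw$ is over observed cells.
\end{lemma}

\begin{proof}
Let $\hat x_v=\e(x_v\mid Y_{B_1(v)})$, so that $\|X_v-\hat x_v\|_4\le s_v$. Let
$\cg_v^k$ be the $\sigma$-field generated by $U$ and $Y_{B_k(v)}$. If $v$ is
light then $B_1(v)$ contains all of its observations. Hence
\begin{equation}\label{eq:nest}
\cg_w^k\subseteq\cg_v^{k+1}\quad
\text{whenever $v$ is light and shares an observed cell with $w$.}
\end{equation}

Fix $k\in\{2,\dots,r\}$, to be chosen below. For light $v$, fix a regular
conditional distribution of $\omega$ given $Y_{B_k(v)}$. For each $u$, let
$\wt T_v(u)$ be the $S$-quantile of $T_v^*(\omega,u)$ under that distribution.
It depends on $u$ only through $u_1,\dots,u_v$ and is nondecreasing in $u_v$.
Since $U$ is independent of $\omega$, the variables $\wt T_v$ and $T^*_v$ have
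the same conditional law given $\cg_v^k$. In particular, $\wt T_v$ is uniform
and $\wt T$ is a triangular map.

Put $\wt X_v=Q_v(\wt T_v)$ for light $v$. This is almost surely the
$S$-quantile of $X_v$ given $\cg_v^k$. Put $\wt X_v=x_v$ for heavy $v$. In both
cases $\|\wt X_v-\hat x_v\|_4\le s_v$. We take $X'_v=\wt X_v$ for light $v$ and
$X_v'=\hat x_v$ for heavy $v$. Every claim but~\eqref{eq:couple} is now clear.

\medskip\noindent\emph{Step 1: the entropy term.}
We claim that $\e(-\log\partial\wt T_v)\le\e(-\log\partial T^*_v)$. Extend both
functions by the values $0$ at $u_v=0$ and $1$ at $u_v=1$. Let $\wt d_l$ and
$d_l$ be their difference quotients in $u_v$ over the dyadic interval of length
$2^{-l}$ that contains $U_v$.

Condition on $\cg_v^k$. The values of $\wt T_v$ at the two ends of that
interval are the $S$-quantiles of the values of $T_v^*$ there. Apply
\eqref{eq:rearr} with $\phi=-\log$, taken to be $\infty$ on $(-\infty,0]$, and
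then apply Jensen's inequality within each interval. This gives
\[
\e(-\log\wt d_l)\le\e(-\log d_l)\le\e(-\log\partial T_v^*).
\]
As $l\to\infty$, $\wt d_l\to\partial\wt T_v$ almost surely. The positive parts
of $\log\wt d_l$ are uniformly integrable because $\e(\wt d_l)=1$. Fatou's
lemma proves the claim. Since $J(T^*)=0$, we conclude that
\begin{equation}\label{eq:Jenergy}
J(\wt T)\le\sum_{vw}A_{vw},\qquad
A_{vw}=\e\,\ell_{vw}(\wt X_v-\wt X_w)-\e\,\ell_{vw}(X_v-X_w).
\end{equation}

\medskip\noindent\emph{Step 2: the likelihood term.}
For a cell $vw$ in that sum, define
\[
\Psi(\alpha,\beta)=\ell_{vw}(\alpha-\beta)-\ell_{vw}(\alpha-\hat x_w)
-\ell_{vw}(\hat x_v-\beta)+\ell_{vw}(\hat x_v-\hat x_w).
\]
By~\eqref{eq:curv},
\begin{equation}\label{eq:psi}
|\Psi|\le L|\alpha-\hat x_v||\beta-\hat x_w|,\quad
|\partial_\alpha\Psi|\le L|\beta-\hat x_w|,\quad
|\partial_\beta\Psi|\le L|\alpha-\hat x_v|.
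\end{equation}
If $v$ is light, then $Y_{vw}$ and $\hat x_w$ are $\cg_v^k$-measurable, by
\eqref{eq:nest} and $k\ge2$. So $\e\,\ell_{vw}(\alpha-\hat x_w)$ is the same for
every $\alpha$ having the conditional law of $X_v$ given $\cg_v^k$. The same
applies to $w$. At a heavy level $\wt X=X$. Thus only $\Psi$ contributes to
$A_{vw}$. If one of the two levels is heavy, then~\eqref{eq:psi} gives
\begin{equation}\label{eq:heavyedge}
A_{vw}\le2Ls_vs_w.
\end{equation}

Now let both levels be light, and let $\cg$ be generated by $\cg_v^k$ and
$\cg_w^k$. Let $X_v^\circ$ and $X_w^\circ$ be the $S$-quantiles of $X_v$ and
$X_w$ given $\cg$. Applying~\eqref{eq:rearr} conditionally on $\cg$ shows that
$\e\,\ell_{vw}(X_v^\circ-X_w^\circ)\le\e\,\ell_{vw}(X_v-X_w)$. Also $X_v^\circ$
has the conditional law of $X_v$ given $\cg_v^k$, and likewise for $w$. By
\eqref{eq:psi} and H\"older's inequality,
\begin{equation}\label{eq:lightedge}
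\begin{split}
A_{vw}&\le\e\,\Psi(\wt X_v,\wt X_w)-\e\,\Psi(X_v^\circ,X_w^\circ)\\
&\le Ls_w\|\wt X_v-X_v^\circ\|_{4/3}+Ls_v\|\wt X_w-X_w^\circ\|_{4/3}.
\end{split}
\end{equation}

\medskip\noindent\emph{Step 3: choice of depth.}
Let $\xi=(X_v-\hat x_v)/s_v$, so that $\e(\xi^4)\le1$. Put
$F_k(y)=\Pr(\xi\le y\mid\cg_v^k)$ and $F^\circ(y)=\Pr(\xi\le y\mid\cg)$. For
real $\alpha<\beta$ we have
$(\beta-\alpha)^{4/3}\le2\int_\alpha^\beta|y|^{1/3}\,dy$. The probability over
$S$ that $y$ separates the $S$-quantiles of $F_k$ and $F^\circ$ is
$|F^\circ(y)-F_k(y)|$. By~\eqref{eq:nest},
$\cg_v^k\subseteq\cg\subseteq\cg_v^{k+1}$, and so
$F^\circ-F_k=\e(F_{k+1}-F_k\mid\cg)$. Together these facts give
\[
\e\Bigl|\frac{\wt X_v-X_v^\circ}{s_v}\Bigr|^{4/3}\le\rho_{v,k},\qquad
\rho_{v,k}=2\int|y|^{1/3}\,\e|F_{k+1}(y)-F_k(y)|\,dy.
\]
The martingale $F_k(y)$ has orthogonal increments, so
\[
\sum_{k=2}^r\e\bigl(F_{k+1}(y)-F_k(y)\bigr)^2\le\var(1_{\xi\le y})
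\le\min(1,y^{-4}).
\]
By the Cauchy--Schwarz inequality,
\[
\frac1{r-1}\sum_{k=2}^r\rho_{v,k}
\le\frac2{\sqrt{r-1}}\int|y|^{1/3}\min(1,y^{-2})\,dy=\frac9{\sqrt{r-1}}.
\]
By concavity, the average of $\rho_{v,k}^{3/4}$ over $k$ is at most
$7r^{-3/8}$. Hence the right side of~\eqref{eq:lightedge} averages to at most
$14Lr^{-3/8}s_vs_w$. Summing over cells and using~\eqref{eq:Jenergy}
and~\eqref{eq:heavyedge}, we can choose $k$ so that
\begin{equation}\label{eq:Jsmall}
J(\wt T)\le14Lr^{-3/8}\sum_{vw\ \mathrm{both\ light}}s_vs_w
+2Ls(D)\sum_{v\ \mathrm{light}}N_vs_v.
\end{equation}

\medskip\noindent\emph{Step 4: closeness of the two maps.}
Let $T^+=T^*\vee\wt T$ and $T^-=T^*\wedge\wt T$, and put
$\kappa_v=\kl(\law(T_v^+)\,\|\,\mathrm{Unif})$. Lemma~\ref{lem:J} gives
$J(T^-)\ge0$ and then
\begin{equation}\label{eq:kappa}
\sum_v\kappa_v\le J(T^+)\le J(\wt T).
\end{equation}
Both $T_v^*$ and $\wt T_v$ are uniform. So $T_v^+$ has a density $f^+\le2$, and
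$T_v^-$ has density $2-f^+$. Because $x\log x-x+1\ge(x-1)^2/4$ on $[0,2]$, we
have $\int(f^+-1)^2\le4\kappa_v$. Let $G(x)=x|x|$. Then
$(x-y)^2\le2(G(x)-G(y))$ for $x\ge y$, and so
\[
\gamma_v\le2\,\e\bigl(G(Q_v(T_v^+))-G(Q_v(T_v^-))\bigr)
=4\int_0^1G(Q_v(t))\bigl(f^+(t)-1\bigr)\,dt\le8\sqrt{\mu_4\kappa_v}.
\]
Square, sum over light $v$, and apply~\eqref{eq:kappa} and~\eqref{eq:Jsmall}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:local}}\label{sec:prooflocal}

Consider $D=2^l$ for the integers $l$ with $r/2\le l\le r$. There are at least
$r/2$ of them. For each $v$, the sum of $\sqrt{N_v/D}$ over those $D\ge N_v$ is
less than $4$. We can therefore choose $D$ so that
\begin{equation}\label{eq:chooseD}
\sum_{v\ \mathrm{light}}\sqrt{N_v/D}\le8(R+C)/r.
\end{equation}
Apply Lemma~\ref{lem:couple} with this $D$. At a level with $N_v=0$, let
$X_v=X_v'$ be an independent draw from the law of $x_v$, so that $\gamma_v=0$.
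Let $L_h$ be the Lipschitz constant of $h$, and put
$g_v=\max(1,L,2L_h^2)\gamma_v$.

We first prove~\eqref{eq:cell}. Let
\[
\hat Y^\omega=\e(Y^*_{ij}\mid\omega)=\e(h(X_i-X_j)\mid\omega)
\quad\text{and}\quad\psi=\e(h(X'_i-X_j')\mid\omega).
\]
Then $\psi$ is a function of $Y_{B_{ij}}$, and $\hat Y_{ij}^r$ is the function
of $Y_{B_{ij}}$ closest to $\hat Y^\omega$ in $L^2$. Since $\omega$ includes
$Y$,
\[
\Delta_{ij}\le\e(\hat Y^\omega-\hat Y^r_{ij})^2\le\e(\hat Y^\omega-\psi)^2
\le2L_h^2(\gamma_i+\gamma_j).
\]
The same argument with $X_v$ in place of $h(X_i-X_j)$ proves the claim about
the effects.

The quantity $\Lambda_{ij}$ is the conditional mutual information between
$Y_{ij}^*$ and $Y$ given $Y_{B_{ij}}$. It can only increase when $Y$ is replaced
by $\omega$. It can only increase again when $\law(Y_{ij}^*\mid Y_{B_{ij}})$ is
replaced by another distribution depending on $Y_{B_{ij}}$ alone. Use the one
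with density $\e(f(\cdot\mid X_i'-X'_j)\mid\omega)$. Joint convexity of $\kl$
and~\eqref{eq:klquad} give
\[
\Lambda_{ij}\le\e\,\kl\bigl(f(\cdot\mid X_i-X_j)\,\|\,
f(\cdot\mid X_i'-X_j')\bigr)\le L(\gamma_i+\gamma_j).
\]

Next let $D_r=2^{\lceil r/2\rceil}$ and $\theta_r=r^{-3/8}+s(D_r)$, which tends
to zero. There are at most $2N$ heavy levels, each with
$\gamma_v\le4s(D_r)^2$. So Lemma~\ref{lem:couple} gives
\begin{equation}\label{eq:gbounds}
\sum_vg_v^2\le KN\theta_r\quad\text{and}\quad
g_v\le Ks(\min(N_v,D_r))^2.
\end{equation}
For an integer $1\le d\le D_r$, split the levels according to whether
$N_v\le d$. Those with $N_v\le d$ have $\sum N_v^2\le2dN$. The Cauchy--Schwarz
inequality then shows that
\[
\frac1N\sum_vN_vg_v\le K\bigl(\sqrt{d\theta_r}+s(d)^2\bigr).
\]
The minimum of the right side over $d\le D_r$ tends to zero as $r\to\infty$.
This proves~\eqref{eq:weighted}.

Finally, suppose that the model is regular. Then
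\[
\sum_{vw\ \mathrm{both\ light}}s_vs_w
\le K\sum_{vw}\Bigl(\frac1{N_v}+\frac1{N_w}\Bigr)=K(R+C),
\]
and~\eqref{eq:chooseD} gives
$s(D)\sum_{v\ \mathrm{light}}N_vs_v\le K(R+C)/r$. Heavy levels have
$g_v\le K2^{-r/2}$. Hence $\sum_vg_v^2\le Kr^{-3/8}(R+C)$, and
\eqref{eq:unweighted} follows from the Cauchy--Schwarz inequality.\qed

\subsection{Proof of Theorem~\ref{thm:table}}\label{sec:prooftable}

Let $\psi(c,\co)$ be any function of a missing cell, the observed set and the
responses on $\Omega$. Independent sampling of the cells gives
\begin{equation}\label{eq:swap}
\|\psi\|^2\equiv\frac1{|\Omega|}\e\sum_{c\in\Omega\setminus\co}\psi(c,\co)^2
=\frac{1-p}{p|\Omega|}\,\e\sum_{c\in\co}\psi(c,\co\setminus c)^2.
\end{equation}
Within this norm, $Y$ stands for $Y_c$. Thus $\mathcal R(\psi)=\|Y-\psi\|^2$.

\medskip\noindent\emph{Step 1: localization.}
Let $n_v$ be the number of cells of $\Omega$ at level $v$. Applying
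Theorem~\ref{thm:local} conditionally on $\co$ gives
$\|\hat Y-\hat Y^r\|^2\le|\Omega|^{-1}\e\sum_vn_vg_v$. Fix an integer
$1\le d\le D_r$.

The levels with $pn_v\le2d$ have $\sum n_v^2\le4d|\Omega|/p$. By
\eqref{eq:gbounds} and $\e(N)=p|\Omega|$, they contribute at most
$K\sqrt{d\theta_r}$. At any other level, Chebyshev's inequality gives
$\Pr(N_v<d)\le2/d$, and so $\e(g_v)\le K(s(d)^2+1/d)$. Hence
\[
\|\hat Y-\hat Y^r\|^2\le K\bigl(\sqrt{d\theta_r}+s(d)^2+1/d\bigr).
\]
So $\|\hat Y-\hat Y^r\|\to0$ as $r\to\infty$, uniformly in $\Omega$ and $p$.

\medskip\noindent\emph{Step 2: rounding.}
Let $\hat Y_c^{r,q}$ be the conditional mean of $Y_c$ given the pattern and the
rounded responses in its neighborhood. It is a fixed function of the signature,
because the effects of each factor are IID. The rounding partitions are nested
in $q$ and generate the Borel sets. For fixed $r$ there are finitely many shapes
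of neighborhood. Martingale convergence therefore gives
$\|\hat Y^r-\hat Y^{r,q}\|\to0$ as $q\to\infty$, uniformly in $\Omega$ and $p$.
The same is true of $\|Y-[Y]\|$.

\medskip\noindent\emph{Step 3: estimating the table.}
We use the second form in~\eqref{eq:swap}. Partition $\co$ into at most $M$
classes according to $\tau(c;\co\setminus c)$. Let $\mathcal C_c$ be the class
of $c$, and let $\bar Y_c$ be the mean of the rounded responses in it. Class
means minimize the sum of squared errors among functions of the signature, so
\[
\|[Y]-\bar Y\|\le\|[Y]-\hat Y^{r,q}\|.
\]

When the algorithm is run on $\co\setminus c$, its prediction at $c$ is a mean
over
\[
\mathcal C_c'=\bigl\{c'\in\co\setminus c:
\tau(c';\co\setminus\{c,c'\})=\tau(c;\co\setminus c)\bigr\}.
\]
Let $k_c$ count the cells $c'\in\co$ whose neighborhood in $\co\setminus c'$
contains $c$. Deleting $c$ changes no other signature. So $\mathcal C_c$ and
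$\mathcal C_c'$ differ in at most $1+k_c$ cells, and $\sum_ck_c\le mN$. All
rounded responses lie in $[-q,q]$, and hence
\[
\bigl(\hat Y^{\mathrm{tab}}(c,\co\setminus c)-\bar Y_c\bigr)^2
\le4q^2\min\bigl(1,(1+k_c)/|\mathcal C_c|\bigr).
\]
This holds for empty $\mathcal C_c'$ too. Classes of size at most $\sqrt N$
contain at most $M\sqrt N$ cells in all. The sum over $c\in\co$ is therefore at
most $4q^2(M+m+1)\sqrt N$, and
\[
\|\hat Y^{\mathrm{tab}}-\bar Y\|^2\le4q^2(M+m+1)/\sqrt{p|\Omega|}.
\]

By the triangle inequality,
\[
\|Y-\hat Y^{\mathrm{tab}}\|\le\|Y-\hat Y\|+\|\hat Y-\hat Y^r\|
+\|\hat Y^r-\hat Y^{r,q}\|+2\|Y-[Y]\|+\|\bar Y-\hat Y^{\mathrm{tab}}\|.
\]
The first term on the right is at most $\|Y_{ij}\|_2$. The others are made small
by choosing $r$, then $q$, and then $p|\Omega|$ large.\qed

\subsection{Proof of Theorem~\ref{thm:three}}\label{sec:proofthree}

We encode a sparse system of linear equations over a finite field. As is
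familiar from parity check codes, such a system can nearly determine its
solution while small parts of it reveal almost nothing.

Let $\delta=1/100$. For a prime $P$, put
$\lambda=6\lceil16\delta^{-2}\log P\rceil$ and $\rho=15/P$. Fix $P$ so large
that $P\ge24/\delta$ and $4\lambda^2\rho\le1$. Identify $\fp$ with
$\{0,\dots,P-1\}$.

\medskip\noindent\emph{The model.}
Write integers by their three digits in base $P(P+2)$, with the units digit
first. The effects are
\[
a=(\alpha,0,0),\qquad b=(\beta_0,\beta_1,0),\qquad
c=(\zeta_0+P\nu_0,\ \zeta_1+P\nu_1,\ t).
\]
Here $\alpha,\beta_0,\beta_1,\zeta_1,\nu_0,\nu_1,t$ are independent and uniform
on $\{0,\dots,P-1\}$, and $\zeta_0=-t\zeta_1\bmod P$. Choose $\sigma$ so that
$\Pr(|e_{ijk}|\ge1/2)\le1/P$.

The sum $a+b+c$ involves no carries between digits. Its digits $(W_0,W_1,t)$
satisfy
\begin{equation}\label{eq:code}
W_0+tW_1=\alpha+\beta_0+t\beta_1\pmod P.
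\end{equation}
We call $t$ the \emph{tag}. We call an observation \emph{clean} if
$\lfloor W_0/P\rfloor$ and $\lfloor W_1/P\rfloor$ both lie in $\{2,\dots,P-1\}$.
These quotients exceed $\nu_0$ and $\nu_1$ by $0$, $1$ or $2$. So an observation
is clean with probability $(1-2/P)^2$, independently of
$(\alpha,\beta_0,\beta_1,t)$. Given $(\alpha,\beta_0,\beta_1)$, a clean value
$(W_0,W_1,t)$ has probability $P^{-4}$ if it satisfies~\eqref{eq:code}, and
probability zero otherwise.

We draw the pattern at random. There are $R$ rows, some possibly empty, and
$\lambda R/3$ columns. Each column is observed in three distinct rows, chosen
uniformly and independently of the other columns. Every observation has its own
level of the third factor. Thus $N=\lambda R$. Let $R\to\infty$ with $r$ fixed.

\medskip\noindent\emph{Local estimates fail.}
Starting from row $i$, explore $r$ generations of columns together with their
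rows. This covers all observations within distance $r$. The explored pattern
converges in total variation to a branching tree, with a Poisson$(\lambda)$
number of columns below each row and two rows below each column. Reveal the
sums $a+b+c$ on this tree without noise. That can only lower the error of
estimation.

Call a column \emph{good} if its three observations are clean and have distinct
tags. Columns fail to be good independently, with probability at most
$12/P+3/P=\rho$. Call a row \emph{free} if it is in the last generation, or if
every column below it is good and has a free row below it. Let $p_k$ be the
probability that a row $k$ generations from the end is not free. Then $p_0=0$
and $p_{k+1}\le\lambda(\rho+p_k^2)$. By induction
$p_k\le2\lambda\rho\le1/(2\lambda)$.

Suppose that row $i$ is free. We construct shifts $\alpha'$ and $\beta'$ over
$\fp$, starting from $\alpha'_i=1$. Consider a column below a shifted row, and
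select a free row below that column. Choose the affine function
$\beta_0'+t\beta_1'$ to equal minus the upper row's shift at the upper row's
tag, and to vanish at the tag of the unselected lower row. Give the selected
row the shift $-(\beta_0'+t\beta_1')$, evaluated at its own tag. Continue
downwards, and let all other shifts be zero.

Adding these shifts modulo $P$ affects only clean observations and
preserves~\eqref{eq:code} for each of them. It therefore preserves the
likelihood as well as the uniform prior. So the posterior of $\alpha_i$ is
invariant under adding $1$, and it must be uniform. Averaged over the pattern,
\begin{equation}\label{eq:locfail}
\e\bigl(a_i-\e(a_i\mid Y_{i,r})\bigr)^2
\ge\Bigl(1-\frac1{2\lambda}\Bigr)\frac{P^2-1}{12}-o(1).
\end{equation}

\medskip\noindent\emph{A global estimate succeeds.}
Take the first $\lambda R/6$ columns, round their responses to integers, and
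read off the digits. Say that a column \emph{fits} a candidate
$\alpha^\circ\in\fp^R$ if its tags are distinct elements of $\fp$ and its three
points $(t,\,W_0+tW_1-\alpha_i^\circ)$ are collinear over $\fp$. Given the true
vector $\alpha$, these events are independent over columns. Each column fits
$\alpha$ with probability at least $1-6/P\ge1-\delta/4$.

Suppose that $y=\alpha^\circ-\alpha$ takes no value on more than $(1-\delta)R$
rows. Absent rounding errors, a column fits $\alpha^\circ$ only if its points
$(t,y_i)$ are collinear. With probability at least $\delta$, its first two rows
have different values of $y$. If their tags are distinct, only one value of the
third tag then gives collinearity. So the column fits with probability at most
$1-\delta+4/P\le1-3\delta/4$.

By Hoeffding's inequality, the fraction of fitting columns for any one
candidate is $\delta/4$ or more from its mean with probability at most
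$2\exp(-\lambda R\delta^2/48)\le2P^{-2R}$. There are $P^R$ candidates. So with
probability tending to one, the best fitting candidate $\hat\alpha$ differs from
$\alpha$ by a constant on at least $(1-\delta)R$ rows. Group the rows by their
value of $\hat\alpha_i$. On this event, the mean squared deviation of the $a_i$
from their group means is at most $\delta P^2$.

Now take the first observation in each remaining column, and subtract
$\e(b)+\e(c)$. Given $\alpha$ and the first half of the data, these observations
are IID. Each lies in a uniformly chosen row $i$, where it has mean $a_i$ and
bounded variance. Their averages within groups, clipped to $[0,P-1]$,
consistently estimate the means of all groups having at least $\sqrt R$ rows.
The other groups contain at most $P\sqrt R$ rows. The conditional mean does at
least as well as this estimate. Averaged over the pattern,
\begin{equation}\label{eq:globok}
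\frac1R\sum_i\e\bigl(a_i-\e(a_i\mid Y)\bigr)^2\le\delta P^2+o(1).
\end{equation}

For large $R$, the right side of~\eqref{eq:locfail} exceeds that
of~\eqref{eq:globok} by at least $P^2/20$. Some pattern therefore has at least
this gap between the two average errors. By orthogonality of conditional
expectations, the theorem holds with $\kappa=P^2/(20\lambda)$.\qed

\end{document}
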